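# Why Botnets Work, Briefly: A Power-Mean Proof for Asynchronous Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The machines of a botnet can share the work of guessing a password, but they do not control the order in which their guesses arrive. Salamatian, Huleihel, Beirami, Cohen and Médard modeled this by a min-max problem, in which each agent submits an unending list of guesses and all guesses are received in the worst order. They showed that, for i.i.d. passwords over a finite alphabet, the $\rho$-th moment of the number of guesses has the same exponent as in an optimal synchronized attack. We give a short, self-contained proof for every real $\rho>0$, including Arikan's formula for the exponent. After a change of measure, the converse and the achievability are the two ends of one chain of power means, and each end is bounded by counting. The only fact needed about the geometric distribution is its mean. In the same model, the chain also shows that the min-max expected number of guesses for a secret $X$ on a finite set is exactly $e^{H_{1/2}(X)}$, where $H_{1/2}$ is the Rényi entropy of order $1/2$.

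## I. Introduction

A server can slow a brute-force attack by limiting the number of login attempts from each address. A botnet evades the limit by spreading its attempts over many machines. These machines run at different speeds and communicate little, so they cannot work through a common list in order. One may hope that this makes the attack much more expensive.

Guesswork makes the question precise. Alice draws a secret $X$, and Bob, who knows only its distribution, names candidates until one is correct. His cost is the $\rho$-th moment of the number of candidates named. A synchronized botnet can act as a single Bob and try candidates in decreasing order of probability. An asynchronous botnet must cope with every order of arrival. The main theorem of Salamatian *et al.* [1, Theorem 1] says that the two costs grow at the same exponential rate in the length of the password.

The purpose of this paper is to prove that theorem more simply. We keep its assumptions:

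1. The password consists of $n$ i.i.d. letters from a known distribution on a finite alphabet.
2. The agents attack one password, have no side information, and act independently.
3. Each agent submits an unending list, and the guesses may be reordered arbitrarily, even within a list. The order may depend on the strategies, but not on the outcomes of random draws.

**Related Work:** Guesswork was introduced by Massey [2], and Arikan [3] expressed the exponent of its moments through the Rényi entropy. Independent guesses from a tilted distribution were studied in [4], [5], [6].

The proof in [1] replaces the $\rho$-th power of the number of guesses by a generalized binomial coefficient. It computes the mean of this surrogate with Gamma-function identities and the binomial series, optimizes with a Lagrange multiplier, and returns to the power by Stirling's approximation. The converse is quoted from [3]. Merhav and Cohen [7] obtained a universal strategy, using the method of types and an estimate of the series $\sum_k k^\rho(1-q)^{k-1}$. Kuzuoka [8] compared the surrogate directly with the power for integer $\rho$, and used series estimates from [7] and related work for other $\rho$. A bound on geometric moments of every positive order also appears in [10, Lemma 3.3].

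The closest work is that of Kumar *et al.* [9]. They derive Arikan's lower bound from the log-sum inequality under the tilted distribution, and they quote the surrogate identity of [6] for random guesses. The shortest earlier route that we know combines their treatment of the optimal list with a separate estimate of the higher moments of a geometric variable.

**Main Contributions:** We remove that separate estimate. Dealing the guesses to $m=\lceil\rho\rceil$ independent teams bounds the $m$-th power of the number of guesses by a product of independent factors, so only first moments have to be computed. We then place the converse, the optimal list and the randomized attack in a single chain of power means. The proof needs no surrogate moment, series estimate, Gamma function, optimization or method of types, and it treats integer and non-integer $\rho$ alike. It does not assume Arikan's theorem or the optimality of the sorted list.

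Several ingredients are borrowed. The tilted strategy is that of [1], [4]–[6]. The two counting facts in Lemma 1 and Lemma 2(a) are Arikan's, and the left half of our chain is a form of [9, Proposition 1]. Replacing a power by a product of independent copies is a familiar device in probability. Our contribution is its use here and the resulting short proof.

As a by-product, we determine the min-max value exactly for $\rho=1$, and within a factor depending only on $\rho$ for $\rho>1$. We have not found this converse in the literature.

Section II fixes notation. Section III contains the whole proof of the main theorem, and Section IV gives the by-product.

## II. Notation and Background

Logarithms are natural. Let $X$ have distribution $P$, with finite support of size $N$. Sums over $x$ run over this support. The Rényi entropy of order $\alpha\in(0,1)$ is
$$H_\alpha(X)=\frac{1}{1-\alpha}\log\sum_x P(x)^\alpha .$$
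If $\mathbf X_n$ consists of $n$ i.i.d. copies of $X_1$, the sum factorizes, so $H_\alpha(\mathbf X_n)=nH_\alpha(X_1)$.

For a positive random variable $U$ and $r\neq0$, write $\|U\|_r=(\mathbb E[U^r])^{1/r}$. Our one analytic tool is the power-mean inequality [11], a form of Jensen's inequality:
$$\|U\|_r\le\|U\|_s\qquad\text{for nonzero } r\le s. \tag{1}$$

**Guessing Functions and Strategies:** A strategy is a sequence of guesses $\hat X_1,\hat X_2,\dots$, possibly random, that is independent of $X$. Its guessing function is
$$G(x)=\inf\{k\ge1:\hat X_k=x\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$. We write $G^*$ for the guessing function of the *sorted list*, which names the symbols in decreasing order of probability, with ties broken arbitrarily.

## III. Asynchronous Brute-Force Attack

Let $\mathcal A$ be a nonempty, finite or countable set of agents. Agent $a$ follows a strategy $(\hat X^{(a)}_k)_{k\ge1}$. An ordering is a bijection $\pi:\mathbb N^+\to\mathcal A\times\mathbb N^+$, where $\pi(i)=(a,k)$ means that $\hat X_k^{(a)}$ is the $i$-th guess to reach Alice. The received sequence is itself a strategy, and we denote its guessing function by $G_\pi$. The asynchronous cost is
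$$W_\rho(X)=\inf\ \sup_\pi\ \mathbb E\big[G_\pi(X)^\rho\big],$$
where the infimum is over strategies that are independent across agents.

**Theorem 1** ([1, Theorem 1]). *Let $\rho>0$, and let $\mathbf X_n=(X_1,\dots,X_n)$ be i.i.d. over a finite alphabet $\mathcal X$. For any set of agents as above, which may depend on $n$,*
$$\lim_{n\to\infty}\frac1n\log W_\rho(\mathbf X_n)=\lim_{n\to\infty}\frac1n\log\mathbb E\big[G^*(\mathbf X_n)^\rho\big]=\rho\,H_{\frac1{1+\rho}}(X_1).$$

We first treat a single secret $X\sim P$, which will later be the whole password. Put
$$Z=\sum_xP(x)^{\frac1{1+\rho}},\qquad Q(x)=\frac{P(x)^{\frac1{1+\rho}}}{Z},\qquad h=H_{\frac1{1+\rho}}(X).$$
Then $Z^{1+\rho}=e^{\rho h}$, so $P(x)=e^{\rho h}Q(x)^{1+\rho}$.

Given a strategy, draw $\tilde X\sim Q$ independently of the guesses, and set
$$T=Q(\tilde X)\,G(\tilde X).$$
Substituting for $P$ gives
$$\mathbb E\big[G(X)^\rho\big]=e^{\rho h}\sum_xQ(x)\,\mathbb E\big[(Q(x)G(x))^\rho\big]=e^{\rho h}\,\mathbb E[T^\rho]. \tag{2}$$

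The Rényi entropy has now been factored out, and it remains to show that $T$ is neither very small nor very large. The next two lemmas do so by bounding one negative moment and one integer moment.

**Lemma 1 (Converse).** *For every strategy, $\mathbb E[1/T]\le1+\log N$.*

*Proof.* Different symbols cannot first appear at the same position, so the finite values of $G$ are distinct positive integers. Hence
$$\mathbb E[1/T]=\mathbb E\sum_x\frac1{G(x)}\le1+\frac12+\dots+\frac1N\le1+\log N. \qquad\blacksquare$$

**Lemma 2 (Achievability).** *Let $m$ be a positive integer. Then $\mathbb E[T^m]\le m^m$ for (a) the sorted list, and (b) guesses drawn i.i.d. from $Q$.*

*Proof.* (a) Since $Q$ increases with $P$, each of the first $G^*(x)$ symbols of the list has $Q$-probability at least $Q(x)$. Thus $Q(x)G^*(x)\le1$, that is, $T\le1$.

(b) Fix $x$. Deal the guesses in turn to $m$ teams, so that team $j\in\{1,\dots,m\}$ holds guesses $j,\,j+m,\,j+2m,\dots$. Let $K_j$ be the position of the first $x$ in the list of team $j$. The teams hold disjoint sets of i.i.d. guesses, so $K_1,\dots,K_m$ are independent and geometric, each with mean $1/Q(x)$.

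Every team makes its $k$-th guess within the first $mk$ guesses overall. Therefore $G(x)\le mK_j$ for every $j$. Multiplying these $m$ inequalities and using independence,
$$\mathbb E\big[(Q(x)G(x))^m\big]\le m^m\prod_{j=1}^m\mathbb E\big[Q(x)K_j\big]=m^m .$$
Average over $x\sim Q$. $\blacksquare$

The teams exist only in the analysis and require no coordination among the agents.

*Proof of Theorem 1.* Let $m=\lceil\rho\rceil$. By (1) and the two lemmas,
$$\frac1{1+\log N}\ \le\ \|T\|_{-1}\ \le\ \|T\|_\rho\ \le\ \|T\|_m\ \le\ m. \tag{3}$$
The lower bound on $\|T\|_\rho$ holds for every strategy, trivially so if $T=\infty$ with positive probability. In particular, it holds for the sorted list and for every sequence that Alice can receive from the agents.

The upper bound holds for the two strategies of Lemma 2. If all agents independently draw i.i.d. guesses from $Q$, then Alice receives an i.i.d. sequence from $Q$ under every ordering $\pi$. So (2) and (3) show that both $W_\rho(X)$ and $\mathbb E[G^*(X)^\rho]$ lie in the interval
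$$\Big[\ (1+\log N)^{-\rho}\,e^{\rho h},\ \ \lceil\rho\rceil^{\rho}\,e^{\rho h}\ \Big]. \tag{4}$$

Now take $X=\mathbf X_n$. Then $h=nH_{1/(1+\rho)}(X_1)$ and $\log N\le n\log|\mathcal X|$. Take logarithms, divide by $n$, and let $n\to\infty$. $\blacksquare$

**Remark 1 (Sources with memory).** The bounds (4) hold for any secret on a finite set. Theorem 1 therefore extends to every finite-alphabet source for which $\frac1nH_{1/(1+\rho)}(\mathbf X_n)$ converges, with that limit in place of $H_{1/(1+\rho)}(X_1)$.

**Remark 2 (The constant).** For integer $\rho\ge2$, the factor $\rho^\rho$ in (4) is larger than the factor $\rho!$ obtained in [8]. Neither depends on $n$, so the exponent is unaffected.

## IV. Passwords of Fixed Length

This section is not needed for Theorem 1. The lower bound in (4) holds for every ordering, and so makes no use of the worst case. For $\rho\ge1$, comparing the worst order with a random one removes the factor $(1+\log N)^{-\rho}$.

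**Theorem 2.** *Let $X$ have finite support, and let $\rho\ge1$. In the model of Section III, for any set of agents,*
$$e^{\rho h}\le W_\rho(X)\le\lceil\rho\rceil^\rho e^{\rho h},\qquad h=H_{\frac1{1+\rho}}(X).$$
*In particular,*
$$W_1(X)=e^{H_{1/2}(X)}=\Big(\sum_x\sqrt{P(x)}\Big)^2,$$
*and this value is attained by i.i.d. guesses from the distribution proportional to $\sqrt P$.*

For $\rho=1$, this distribution was known to be optimal among i.i.d. strategies [1], [4], [5]. Theorem 2 shows that no other strategy for the agents does better against the worst ordering, at any password length.

*Proof.* The upper bound, attained with i.i.d. guesses from $Q$, was proved in (4). For the lower bound, fix the agents' strategies, an ordering, and an integer $M\ge1$. Shuffle the first $M$ received guesses uniformly, independently of everything else, and let $G$ be the resulting guessing function. The shuffle is an average over $M!$ admissible orderings, so
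$$\sup_\pi\mathbb E\big[G_\pi(X)^\rho\big]\ge\mathbb E\big[G(X)^\rho\big].$$

Let $c(x)$ be the number of times $x$ occurs among these $M$ guesses, and put
$$g(x)=\frac{M+1}{c(x)+1}.$$
Condition on the agents' guesses. If $c(x)\ge1$, the occurrences of $x$ split the other $M-c(x)$ positions into $c(x)+1$ gaps, which have equal mean length by symmetry. The conditional mean of $G(x)$ is then
$$1+\frac{M-c(x)}{c(x)+1}=g(x).$$
If $c(x)=0$, then $G(x)\ge M+1=g(x)$. Since $\rho\ge1$, Jensen's inequality gives $\mathbb E[G(x)^\rho]\ge\mathbb E[g(x)^\rho]$ for every $x$.

Identity (2) remains valid with $g$ in place of $G$ and $T'=Q(\tilde X)g(\tilde X)$ in place of $T$, because $g$ is independent of $X$ and $\tilde X$. As $\sum_xc(x)\le M$,
$$\mathbb E[1/T']=\mathbb E\sum_x\frac{c(x)+1}{M+1}\le\frac{M+N}{M+1}.$$
By (1), it follows that
$$\sup_\pi\mathbb E\big[G_\pi(X)^\rho\big]\ \ge\ e^{\rho h}\,\|T'\|_{-1}^{\rho}\ \ge\ e^{\rho h}\Big(\frac{M+1}{M+N}\Big)^{\rho}.$$
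Let $M\to\infty$, and take the infimum over the strategies. $\blacksquare$

**Remark 3 (Unending lists).** The lower bound relies on the third assumption of Section I. If the agents could stop after naming each symbol once, a uniform secret would cost $(N+1)/2$ guesses on average in every order, whereas Theorem 2 gives $N$.

## V. Conclusion

Under the tilted distribution, the $\rho$-th guessing moment is the Rényi factor $e^{\rho h}$ times the $\rho$-th moment of a single variable $T$. That variable cannot be too small, because first occurrences occupy distinct positions. With tilted i.i.d. guesses it cannot be too large, because the whole attack succeeds no later than any of its $\lceil\rho\rceil$ teams. Since the law of i.i.d. guesses does not depend on their order, the theorem of [1] follows for all $\rho>0$.

Shuffling the guesses also gives the exact min-max value at $\rho=1$. We have not determined the exact value for other $\rho$, nor revisited the results of [1] on attacks with a fixed budget of guesses.
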